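# The Redundant Dimensions of a Spectral Embedding Attain the Exact Recovery Threshold in Almost Every Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph clustering keeps the few eigenvectors that separate from the bulk of the spectrum and discards the others as redundant. We show that the discarded eigenvectors can cluster optimally on their own. Consider a stochastic block model on $n$ vertices with a fixed number of blocks, positive connection probabilities and degrees of order $\log n$. For almost every such model of any given rank, the squared entries of $O(\log n)$ bulk eigenvectors recover every label whenever the model is strictly above the information-theoretic threshold. No leading eigenvector is used. This rule needs the model parameters. If only the number of blocks is known, any number of eigenvectors growing faster than $\log n$ suffices. Models with equal expected degrees are among the exceptions. The proof identifies the variance of each individual row of the embedding, through a local law at spectral scale $\log n/n$. This law holds in the bulk, away from zero, for all degrees from order $\log n$ to $o(n)$.

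*Keywords:* Adjacency spectral embedding, stochastic block model, exact recovery, local law.

## 1 Introduction

Adjacency spectral embedding (ASE) represents each vertex of a graph by its entries in a few eigenvectors of the adjacency matrix. Under a stochastic block model with $K$ blocks and a connectivity matrix of rank $d$, the $d$ outlying eigenvectors give consistent clustering and asymptotically normal rows (Sussman et al., 2012; Athreya et al., 2016). They form the *informative* part of the embedding. The other eigenvectors form the *redundant* part.

Yang et al. (2019) proposed to model the redundant part as well; see also Sanna Passino and Heard (2020). From simulations they conjectured that its rows are centered normal, with one variance for each block. They also saw these variances drift from one dimension to the next, but expected the drift to say little about the blocks. They left open whether the redundant dimensions should take part in the clustering, and how the best embedding dimension relates to $d$ and $K$. Behind these questions is a more basic one: how much does the discarded part know about the communities?

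Existing theory concerns mostly the informative part. Abbe and Sandon (2015) found the threshold for recovering every label. It is governed by the $K$ numbers of neighbors that a vertex has in the different blocks. Abbe et al. (2020) showed that an informative eigenvector is, to first order, a linear function of these numbers, and deduced that spectral clustering attains the threshold for two symmetric blocks. Sharp error rates for spectral methods are given by Zhang (2023) and Zhou (2026). When $d<K$, however, $d$ linear functions do not determine $K$ numbers. Work on additional dimensions, such as Taing and Levin (2026), measures the error that they add.

We prove that the redundant part typically determines all $K$ numbers, to leading order and for every vertex at once. The information lies in the drift. The variance of a row, as a function of position in the spectrum, follows a curve that depends on the vertex through its numbers of neighbors (Theorem 2). This gives the exact separation threshold for any finite set of variances (Theorem 3). For almost every model of each rank, the curve can be inverted, and $O(\log n)$ redundant dimensions attain the threshold of Abbe and Sandon (Theorem 4). A version with unknown connection probabilities is Theorem 5. Throughout, $K$ is fixed, the connection probabilities are positive, and the eigenvectors come from the interior of the bulk. We do not treat the first few redundant dimensions, which lie at its edge.

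The main tool is a local law (Theorem 1). Its closest predecessor is due to Alt et al. (2021), who found the degree-dependent limit of the resolvent for Erdős–Rényi graphs of logarithmic degree. Our limit is the block version of theirs. Their law resolves groups of $n^{\varepsilon}$ eigenvalues. That work and He et al. (2019) bound eigenvector entries by $n^{-1/2+o(1)}$. Erdős et al. (2013) need degrees that are at least a higher power of $\log n$, and lose powers of $\log n$ in the scale. General variance profiles are treated by Ajanki et al. (2017b) for dense matrices, and by Dumitriu and Zhu (2019) for degrees much larger than $\log n$, on coarser scales.

Theorem 1 resolves groups of $C\log n$ eigenvalues. It also bounds the entries of bulk eigenvectors by $C\sqrt{\log n/n}$, the order obtained for dense matrices by Vu and Wang (2015). To our knowledge, both improve on the published results at logarithmic degree even when there is one block.

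Section 2 reviews the model and the threshold. Section 3 describes the redundant part, and Section 4 uses it for clustering. Section 5 gives examples and Section 6 concludes. The proofs are in the appendix.

## 2 Background

### 2.1 Stochastic block model

Fix $K$, a probability vector $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ with positive entries, and a symmetric $K\times K$ matrix $Q$ with positive entries. Let $\Delta=\Delta_n$ satisfy $\log n\le\Delta=o(n)$. Since $Q$ may be small, this includes graphs below the connectivity threshold.

**Definition 1 (Stochastic block model).** The labels $\tau_1,\dots,\tau_n$ are independent with law $\boldsymbol\pi$. Given the labels, the adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $p_{ij}=Q_{\tau_i\tau_j}\Delta/n$.

We write $j\sim i$ if $A_{ij}=1$. "With high probability" means with probability tending to one. The *degree profile* $y_i\in[0,\infty)^K$ of vertex $i$ has coordinates
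$$y_{il}=\Delta^{-1}\,\#\{j\sim i:\ \tau_j=l\}.$$
Put $S_{kl}=Q_{kl}\pi_l$. The $k$th row $S_k$ is the typical profile in block $k$. Its sum $\alpha_k=\sum_lS_{kl}$ is the normalized expected degree.

### 2.2 Exact recovery

For $K\ge2$ define
$$I_k(y)=\sum_l\Big(y_l\log\frac{y_l}{S_{kl}}-y_l+S_{kl}\Big),\qquad J=\min_{k\ne l}\ \min_{y\in[0,\infty)^K}\max\{I_k(y),I_l(y)\}.\tag{1}$$
By the minimax theorem, the inner minimum is the Chernoff–Hellinger divergence
$$\max_{0\le t\le1}\sum_j\big(tS_{kj}+(1-t)S_{lj}-S_{kj}^tS_{lj}^{1-t}\big).$$

An estimator achieves *exact recovery* if, with high probability, it returns all labels correctly up to a permutation. For $\Delta=\log n$, Abbe and Sandon (2015) proved that exact recovery is possible if $J>1$. It is impossible if $J<1$, even with the whole graph and known parameters.

## 3 A Model for the Redundant Part

### 3.1 Extended embedding and window variances

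Let $H=A/\sqrt\Delta$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Column $s$ of the extended ASE of Yang et al. (2019) is a multiple of $u_s$. We standardize each column to have mean square one.

**Definition 2 (Window variance).** A *window* of length $L$ is a set $W=\{s,\dots,s+L-1\}$ of consecutive indices. Its *position* is $\lambda_s$. The variance of vertex $i$ in $W$ is
$$\hat\sigma_i^2(W)=\frac nL\sum_{t\in W}u_t(i)^2 .$$

To describe its limit, consider the equations
$$-\frac1{m_k(z)}=z+\sum_lS_{kl}m_l(z),\qquad k=1,\dots,K.\tag{2}$$
We use the following facts from Ajanki et al. (2017a), which apply because $Q$ is finite with positive entries.

- For $\operatorname{Im}z>0$ there is a unique solution with all $\operatorname{Im}m_k>0$.
- Each $m_k$ is the Stieltjes transform of a symmetric, compactly supported probability density. It extends continuously to the real line.
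- The set of real $E$ with $\operatorname{Im}m_k(E)>0$ does not depend on $k$. It is a finite union of open intervals.

Let the *bulk* $\mathcal B$ be this set with the point $0$ removed, and let $\mathcal B_+=\mathcal B\cap(0,\infty)$. Put $\bar m=\sum_k\pi_km_k$, and let $\rho$ be the density with Stieltjes transform $\bar m$. For $y\in[0,\infty)^K$ and $E\in\mathcal B$, define
$$g(y,z)=-\frac1{z+\sum_ly_lm_l(z)},\qquad \sigma^2(y,E)=\frac{\operatorname{Im}g(y,E)}{\operatorname{Im}\bar m(E)}.\tag{3}$$
We set $\sigma^2(y,E)=0$ for $E\notin\mathcal B$. Note that $g(S_k,z)=m_k(z)$.

### 3.2 Limit results for the redundant part

Let $G(z)=(H-z)^{-1}$.

**Theorem 1 (Local law).** *Let $\log n\le\Delta=o(n)$, let $\mathcal E\subset\mathcal B$ be compact, and let $\varepsilon>0$. There is a constant $C$ such that, with high probability,*
$$\max_i|G_{ii}(z)-g(y_i,z)|\le\varepsilon,\qquad |n^{-1}\operatorname{tr}G(z)-\bar m(z)|\le\varepsilon\tag{4}$$
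*for all $z=E+\mathrm i\eta$ with $E\in\mathcal E$ and $C\log n/n\le\eta\le1$.*

Since $u_s(i)^2\le\eta\operatorname{Im}G_{ii}(\lambda_s+\mathrm i\eta)$, it follows that $\|u_s\|_\infty\le C'\sqrt{\log n/n}$ for all $\lambda_s\in\mathcal E$, with high probability.

**Theorem 2 (Variance of every row).** *Under the assumptions of Theorem 1, there is a constant $C$ such that, with high probability,*
$$\max_i|\hat\sigma_i^2(W)-\sigma^2(y_i,E)|\le\varepsilon$$
*for all windows $W$ with position $E\in\mathcal E$ and length between $C\log n$ and $n/C$.*

A typical vertex of block $k$ therefore has variance $\operatorname{Im}m_k(E)/\operatorname{Im}\bar m(E)$, which in general depends on both the block and the position. When $\Delta=\log n$, some profiles differ from $S_k$ by a constant amount. These are the vertices that decide exact recovery, and Theorem 2 covers them too.

## 4 Clustering with the Redundant Part

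In this section $K\ge2$ and $\Delta=\log n$.

### 4.1 The information in finitely many variances

Fix a finite set $\mathcal E\subset\mathcal B_+$. For $E\in\mathcal E$, let $W(E)$ be the window of length $L$ that starts at the first index $s$ with $\lambda_s\le E$. Represent vertex $i$ by
$$v_i=\big(\hat\sigma_i^2(W(E))\big)_{E\in\mathcal E}.$$
This uses $|\mathcal E|L$ redundant columns. Define the compact sets
$$\Omega_k(t)=\big\{(\sigma^2(y,E))_{E\in\mathcal E}:\ I_k(y)\le t\big\}.$$
Let $J(\mathcal E)$ be the smallest $t\ge0$ at which two of them intersect. By (1), $J(\mathcal E)\le J$.

**Theorem 3 (Threshold of a set of variances).**

*a) Let $0\le t<J(\mathcal E)$. There is a constant $C$ with the following property. For $C\log n\le L\le n/C$, assigning each vertex to the set $\Omega_k(t)$ nearest to $v_i$ mislabels at most $n^{1-t+o(1)}$ vertices with high probability. If $t>1$, it achieves exact recovery.*

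*b) If $L/\log n\to\infty$ and $L=o(n)$, then $\{v_i:\tau_i=k\}$ converges to $\Omega_k(1)$ in Hausdorff distance, in probability. Hence if $J(\mathcal E)\le1$, the smallest distance between points of different blocks tends to zero in probability.*

Taking a single position gives the threshold of a single variance term.

### 4.2 Attaining the information-theoretic threshold

**Definition 3 (Resolvable model).** The pair $(\boldsymbol\pi,Q)$ is *resolvable* if distinct $y,y'\in[0,\infty)^K$ always give distinct functions $\sigma^2(y,\cdot)$ and $\sigma^2(y',\cdot)$ on $\mathcal B_+$.

To say "almost every model of rank $d$", we use latent positions. Every $Q$ of rank $d$ with positive entries can be written as $\nu\Lambda\nu^\top$. Here $\nu\in\mathbb R^{K\times d}$, and $\Lambda$ is diagonal with entries $\pm1$ and $\Lambda_{11}=1$.

**Theorem 4 (Optimality of the redundant part).** *If $(\boldsymbol\pi,Q)$ is resolvable, then $\sup_{\mathcal E}J(\mathcal E)=J$. In particular, if also $J>1$, the rule of Theorem 3a achieves exact recovery from $O(\log n)$ redundant columns. The following models are resolvable:*

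*a) every model of rank one with distinct rows;*

*b) for every $\boldsymbol\pi$, $d$ and $\Lambda$, the model $Q=\nu\Lambda\nu^\top$, for Lebesgue-almost every $\nu$ such that $Q$ has positive entries;*

*c) every model in which all principal minors of $Q$ are nonzero and $m_1,\dots,m_K$ are linearly independent.*

The constant in $O(\log n)$ depends on the model.

### 4.3 An algorithm for unknown parameters

The rule above uses $(\boldsymbol\pi,Q)$ to place the windows and to compute the sets $\Omega_k(t)$. Algorithm 1 needs only $K$. It uses $r$ equally spaced windows and the following distance on $\mathbb R^r$:
$$\operatorname{dist}(v,v')=\frac1r\sum_{a=1}^r\min\{1,|v_a-v'_a|\}.$$

**Algorithm 1 (Clustering by variance curves).**

**Input:** $K$, and the eigenpairs of $H$ in the windows $W_1,\dots,W_r$ of length $L$, where $W_a$ starts at index $\lceil(2a-1)n/(4r)\rceil$.

1. Let $E_a$ be the position of $W_a$, and put $v_{ia}=\hat\sigma_i^2(W_a)$.
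2. Choose vertices $i_1,\dots,i_K$ minimizing $\sum_i\min_k\operatorname{dist}(v_i,v_{i_k})$. Let $\hat\pi_k$ be the fraction of vertices nearest to $i_k$.
3. Put $\displaystyle\hat m_k(z)=\frac1r\sum_a\min\{v_{i_ka},2/\hat\pi_k\}\,\frac z{E_a^2-z^2}$.
4. Let $\hat S_k$ minimize $\int_1^2|1/\hat m_k(\mathrm it)+\mathrm it+\sum_ls_l\hat m_l(\mathrm it)|^2dt$ over $s\in\mathbb R^K$. Put $\hat Q_{kl}=\frac12(\hat S_{kl}/\hat\pi_l+\hat S_{lk}/\hat\pi_k)$.
5. Compute $\tilde I_k$ and $\tilde\sigma^2$ from (1)–(3) with parameters $(\hat{\boldsymbol\pi},\hat Q)$.
6. Let $\hat y_i$ minimize $\operatorname{dist}(v_i,(\tilde\sigma^2(y,E_a))_a)$ subject to $\min_k\tilde I_k(y)\le2$.

**Output:** The labels $\hat\tau_i=\arg\min_k\tilde I_k(\hat y_i)$, or arbitrary labels if a step is undefined.

**Theorem 5 (Unknown parameters).** *Let $(\boldsymbol\pi,Q)$ be resolvable. Suppose $r\to\infty$, $L/\log n\to\infty$ and $rL=o(n)$. Up to a permutation of the blocks,*
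$$\hat{\boldsymbol\pi}\to\boldsymbol\pi,\qquad\hat Q\to Q,\qquad\max_i\|\hat y_i-y_i\|\to0$$
*in probability. With high probability Algorithm 1 mislabels at most $n^{1-J+o(1)}$ vertices. If $J>1$, it achieves exact recovery.*

The number $rL$ of columns may exceed $\log n$ by an arbitrarily slowly growing factor.

## 5 Examples

Expanding (2) at infinity gives
$$m_k(z)=-z^{-1}-\alpha_kz^{-3}-\big(\alpha_k^2+(S\alpha)_k\big)z^{-5}-\cdots.\tag{5}$$

**Equal expected degrees.** Suppose all $\alpha_k$ are equal, say to one. Then every $m_k$ is the Stieltjes transform of the semicircle law. With $b=\sum_ly_l$,
$$\sigma^2(y,E)=\frac b{b^2+(1-b)E^2}.$$
The variances see only the total degree, and $J(\mathcal E)=0$. Some exceptional set in Theorem 4 is therefore necessary.

**Two blocks.** If $\alpha_1\ne\alpha_2$, then $m_1,m_2$ are linearly independent by (5), and Theorem 4a or 4c applies. So a two-block model is resolvable exactly when its expected degrees differ.

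**Three blocks.** The three-block example of Yang et al. (2019) has $\boldsymbol\pi=(0.4,0.4,0.2)$ and connectivity matrix
$$\begin{pmatrix}0.2&0.1&0.08\\0.1&0.25&0.05\\0.08&0.05&0.4\end{pmatrix}.$$
Take this matrix as $Q$. It is strictly diagonally dominant, so its principal minors are positive. The vectors $(1,\alpha_k,\alpha_k^2+(S\alpha)_k)$ have determinant $-3.04\times10^{-6}\neq0$. By (5) and Theorem 4c, every positive multiple of $Q$ is resolvable.

## 6 Conclusion

In almost every block model of logarithmic degree, the squared entries of a few redundant eigenvectors separate the blocks down to the same threshold as the whole graph. This holds whatever the rank. The informative part supplies $d$ linear functions of the degree profile, whereas the variance curve of the redundant part determines the entire profile.

These are statements about the information in the embedding; we do not claim a faster algorithm. Three questions remain. First, we have not shown that order $\log n$ columns are necessary, although this is the order required by independent normal rows that differ only in variance. Second, our windows avoid the edges of the spectrum, and we do not prove normality of the entries. Edge normality is known for Erdős–Rényi graphs of polynomially large degree (He et al., 2025). Third, Algorithm 1 takes $K$ as given.

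## 7 Appendix

Write $\ell=\log n$. Constants $C$ may change from line to line and may depend on the model and on $\mathcal E$. Norms are Euclidean or operator norms.

### 7.1 Two lemmas

The first lemma splits a sum into heavy and light terms, in the spirit of Friedman et al. (1989). What matters is that the coefficient $\delta$ can be arbitrarily small.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $p_e\in[0,1]$ and $c_e\in\mathbb C$ be finitely many numbers. Let $\xi_e$ be independent Bernoulli$(p_e)$ variables, except that those in a set $\mathcal Z$ with $\sum_{\mathcal Z}p_e\le\ell$ are identically zero. With probability at least $1-5n^{-20}$,*
$$\Big|\sum_e(\xi_e-p_e)c_e\Big|\le\delta\Big(\ell\sum_e\xi_e|c_e|^2\Big)^{1/2}+C_\delta\Big(\ell\sum_ep_e|c_e|^2\Big)^{1/2}.$$

**Proof.** Put $v^2=\sum p_e|c_e|^2$; we may assume $v>0$. By Cauchy–Schwarz, the indices in $\mathcal Z$ contribute at most $\sqrt\ell\,v$.

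Call one of the other indices heavy if $|c_e|>hv/\sqrt\ell$. The heavy indices satisfy $\sum p_e\le\ell/h^2$ and $\sum p_e|c_e|\le\sqrt\ell\,v/h$. The probability that at least $\delta^2\ell$ of them have $\xi_e=1$ is at most $(\mathrm e/(h\delta)^2)^{\delta^2\ell}$. This is at most $n^{-20}$ for a suitable $h=h(\delta)$. Outside that event, Cauchy–Schwarz bounds the heavy part of $\sum\xi_e|c_e|$ by the first term.

For the light indices, apply Bernstein's inequality to the real and imaginary parts. Each is at most $(7+20h)\sqrt\ell\,v$ in absolute value, except with probability $2n^{-20}$. ∎

**Lemma 2.** *Let $\mathcal E\subset\mathcal B$ be compact. There are $c_0,c_1,C>0$ such that the following hold for $\operatorname{Re}z\in\mathcal E$ and $\operatorname{Im}z\ge0$.*

*a) The matrix $1-\operatorname{diag}(m^2)S$ has an inverse of norm at most $C$.*

*b) If $\|\gamma-m\|_\infty\le c_0$ and $\gamma_k(z+(S\gamma)_k)+1=e_k$ for all $k$, then $\|\gamma-m\|_\infty\le C\|e\|_\infty$.*

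*c) $|z+\sum_ly_lm_l|\ge c_1$ for all $y\in[0,\infty)^K$.*

**Proof.** The imaginary part of (2) gives $|m_k|^2(S\operatorname{Im}m)_k\le\operatorname{Im}m_k$. Suppose $x=\operatorname{diag}(m^2)Sx$ with $x\ne0$. Let $t$ be the maximum of $|x_k|/\operatorname{Im}m_k$, attained at $k$. Then
$$|x_k|\le|m_k|^2(S|x|)_k\le t\operatorname{Im}m_k=|x_k|.$$
Since $S$ has positive entries, equality forces all $x_l$ to be nonzero with the same argument. Then $m_k^2>0$, which contradicts $\operatorname{Im}m_k>0$. Part a follows by continuity, since $m\to0$ at infinity.

Part b follows from part a and the identity, with entrywise products,
$$(1-\operatorname{diag}(m^2)S)(\gamma-m)=m\,(\gamma-m)\,S(\gamma-m)-me.$$

For part c we may assume $\operatorname{Im}z\le1$. If $\sum y_l$ is small, the real part is bounded away from zero because $0\notin\mathcal E$. Otherwise the imaginary part is. ∎

### 7.2 Proof of Theorem 1

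We use the Schur complement and continuity in $\eta$, as is usual for local laws (Erdős et al., 2013). The new ingredient is the quantity carried along: the operator norm of $G$ on neighborhoods of vertices. It controls the first term of Lemma 1.

Step 1 defines an event $\mathcal G$ of probability tending to one. Let $M=M_n\to\infty$ be arbitrary. We show that, for large $n$, the probability that $\mathcal G$ holds and (4) fails at some $\eta\ge M\ell/n$ is at most $1/n$.

This suffices. If no constant $M$ had the same property, we could choose $n_1<n_2<\cdots$ such that the probability exceeds $1/n_j$ at $(n,M)=(n_j,j)$, a contradiction.

Put $\eta_0=\max\{1,4/c_0\}$. Take $z$ in a rectangular grid of mesh $n^{-3}$ in $\{E\in\mathcal E,\ M\ell/n\le\eta\le\eta_0\}$, including the top side. The grid has $O(n^6)$ points. Below, $o(1)$ denotes a quantity bounded by a deterministic sequence tending to zero, uniformly in all indices and in $z$. Probabilities are computed given the labels.

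**Step 1: test sets.** Partition the vertices, independently of the graph, into at most $3\Delta/(\beta\ell)$ cells of size at most $\beta n\ell/\Delta$. Here $\beta$ is a small constant. A *piece* consists of a vertex, called its center, together with its neighbors in one cell. Every neighborhood is covered by $C\Delta/\ell$ pieces.

A *test set* $T$ is a single vertex or a union of two pieces. Test sets are indexed by $O(n^4)$ choices of centers and cells.

For a fixed index, reveal the entries of $A$ between each center and its cell. This determines $T$ and leaves the other entries independent. The revealed entries between $T$ and $T^c$ are zero, and for small $\beta$ their parameters $p_e$ sum to at most $\ell$. They will form the set $\mathcal Z$ of Lemma 1.

Let $\bar H_{ij}=p_{ij}/\sqrt\Delta$ for all $i,j$, including $i=j$. Let $\mathcal G$ be the event that:

- the block proportions are within $n^{-1/3}$ of $\boldsymbol\pi$;
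- all degrees are at most $C_0\Delta$, and $\|H-\bar H\|\le C_0$;
- every test set has $|T|\le\ell$ and $\|H_{TT}\|\le c_1/2$.

The bounds on proportions and degrees hold with high probability by Chernoff's inequality. The norm bound follows from Theorem 5.2 of Lei and Rinaldo (2015): for independent edges with $n\max p_{ij}\le b$ and $b\ge c\log n$, one has $\|A-\mathbb EA\|\le C\sqrt b$ with high probability.

For the last item, fix a small $\epsilon>0$. A vertex has more than $\epsilon\ell$ neighbors in a given cell with probability at most $(C\beta/\epsilon)^{\epsilon\ell}$, which is at most $n^{-3}$ for small $\beta$. So we may assume $|T|\le2\epsilon\ell+2$.

At most $2|T|$ edges inside $T$ touch a center. The number of other edges inside $T$ has conditional mean at most $C\ell^2\Delta/n$. It exceeds $\epsilon\Delta$ with probability at most $(C\ell^2/(\epsilon n))^{\epsilon\Delta}$. Thus, with high probability, $\|H_{TT}\|_F^2\le11\epsilon$ for every test set, and we choose $\epsilon$ accordingly.

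**Step 2: a priori bounds.** Let $\gamma_k$ be the average of $G_{ii}$ over block $k$. For a constant $\Gamma$ chosen in Step 6, let $\mathcal A(z)$ be the statement
$$\|\gamma-m\|_\infty\le c_0,\qquad \|G_{TT}\|\le2\Gamma\ \text{ and }\ \|(G_{TT})^{-1}\|\le2\Gamma\ \text{ for all test sets }T.$$
We derive consequences of $\mathcal G$ and $\mathcal A(z)$. Lemma 1 is always applied without conditioning on these events. They are used only to bound its right-hand side.

Fix a test set $T$. Put $H'=H_{T^cT^c}$, $R=(H'-z)^{-1}$ and $\Xi=H_{T^cT}$. The Schur complement formulas are
$$(G_{TT})^{-1}=H_{TT}-z-\Xi^\top R\Xi,\tag{6}$$
$$R\Xi=-G_{T^cT}(G_{TT})^{-1},\qquad R=G_{T^cT^c}-G_{T^cT}(G_{TT})^{-1}G_{TT^c}.\tag{7}$$

For pieces $P,P'$ we have $\|G_{PP'}\|\le2\Gamma$ and $\|G_{PT}\|\le4\Gamma$. When a piece indexes $R$, we intersect it with $T^c$. By (6) and (7),
$$\|\Xi^\top R\Xi\|+\|R_{PP'}\|+\|(R\Xi)_{P\cdot}\|\le C.\tag{8}$$
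Every vertex lies in a piece, so (8) also applies to single rows and columns. The identity $R^*R=\eta^{-1}\operatorname{Im}R$ then gives
$$\|R\Xi\|^2+\|R_{P\cdot}\|^2\le C/\eta.\tag{9}$$

We next remove the mean of $\Xi$. Put $\bar\Xi=\bar H_{T^cT}$, $\bar H'=\bar H_{T^cT^c}$ and $X=\Xi-\bar\Xi$. Then $\|X\|\le C_0$ and $\|\Xi\|+\|\bar\Xi\|\le C\sqrt\ell$.

For $j\in T$, let column $j$ of $V$ be the uniform probability vector on the vertices of $T^c$ with label $\tau_j$. Then $\bar\Xi=\bar H'V$, so
$$R\bar\Xi=V+RV',\qquad V'=(z-H'+\bar H')V,\qquad\|V\|+\|V'\|\le C\sqrt{\ell/n}.\tag{10}$$
Since $\ell/(n\eta)\le1/M$, (9) and (10) show that each of the matrices
$$\bar\Xi^\top R\Xi=V^\top\Xi+V'^\top R\Xi,\qquad \bar\Xi^\top R\bar\Xi=V^\top\bar\Xi+V'^\top V+V'^\top RV',\qquad(R\bar\Xi)_{P\cdot}$$
has norm $o(1)$. Consequently
$$\|\Xi^\top R\Xi-X^\top RX\|=o(1),\qquad\|(RX)_{P\cdot}\|\le C,\qquad\|RX\|^2\le C/\eta.\tag{11}$$

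**Step 3: the quadratic form.** We show that, in operator norm,
$$\Xi^\top R\Xi=\operatorname{diag}\Big(\frac1\Delta\sum_{l\sim j,\ l\notin T}R_{ll}\Big)_{j\in T}+o(1).\tag{12}$$

Fix a unit vector $x\in\mathbb R^T$. We use standard decoupling (Vershynin, 2018). Assign each entry of $X$ to one of two matrices by an independent fair coin, so that $X=X_1+X_2$. Write $\omega$ for the coins and put $\phi=RX_2x$. Then
$$x^\top X^\top RXx-\sum_{j,l}x_j^2X_{lj}^2R_{ll}=4\,\mathbb E_\omega\,(X_1x)^\top\phi.\tag{13}$$

For fixed $\omega$, condition on the revealed entries, on $H'$ and on $X_2$. Apply Lemma 1 to the entries of $X_1$, with coefficients $x_j\phi_l/\sqrt\Delta$. After enlarging $C_\delta$, this gives
$$|(X_1x)^\top\phi|\le\delta\Big(\frac\ell\Delta\sum_jx_j^2\sum_{l\sim j,\ l\notin T}|\phi_l|^2\Big)^{1/2}+C_\delta\Big(\frac\ell n\|\phi\|^2\Big)^{1/2},\tag{14}$$
except with probability $5n^{-20}$.

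By Markov's inequality, except with probability $5n^{-17}$, (14) holds for all but a fraction $n^{-3}$ of the values of $\omega$. The remaining values contribute at most $4n^{-3}\|X\|_F^2/\eta=o(1)$ to (13).

Put $w_l=\sum_jX_{lj}^2x_j^2$, so that $\sum_lw_l\le C_0^2$. Then
$$4\,\mathbb E_\omega|\phi_l|^2=|(RXx)_l|^2+\sum_{l'}w_{l'}|R_{ll'}|^2.$$
By (8), (9) and (11), we have $\mathbb E_\omega\|\phi\|^2\le C/\eta$, and $\mathbb E_\omega\|\phi_P\|^2\le C$ for every piece $P$. Each neighborhood is covered by $C\Delta/\ell$ pieces. Averaging (14) over $\omega$ therefore bounds (13) in absolute value by
$$C\delta+CC_\delta M^{-1/2}+o(1).$$
This is $o(1)$ if $\delta\to0$ slowly enough.

Let $x$ range over a $1/4$-net of the unit sphere, which can be chosen with at most $9^\ell\le n^3$ points. The real and imaginary parts of the matrix in (13) are symmetric, so its operator norm is $o(1)$. Moreover,
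$$\sum_lX_{lj}^2R_{ll}=\frac1\Delta\sum_{l\sim j,\ l\notin T}R_{ll}+O(\Delta/n).$$
With (11), this proves (12). The total failure probability over $z$, $T$ and $x$ is $O(n^{6+4+3-17})$.

**Step 4: typical vertices.** Take $T=\{i\}$. By (7),
$$\frac1\Delta\sum_{l\sim i}|R_{ll}-G_{ll}|\le\frac C\Delta\sum_{l\sim i}|G_{li}|^2\le\frac C\ell.$$
So (6) and (12) give $-1/G_{ii}=z+\Delta^{-1/2}\sum_lH_{il}G_{ll}+o(1)$. Since $\|H-\bar H\|\le C_0$, replacing $H$ by $\bar H$ yields
$$-1/G_{ii}=z+(S\gamma)_{\tau_i}+e_i,\qquad\frac1n\sum_i|e_i|^2=o(1).\tag{15}$$

Multiply by $G_{ii}$ and average over block $k$. This gives $\gamma_k(z+(S\gamma)_k)+1=o(1)$. By Lemma 2b, $\gamma=m+o(1)$. Comparing (15) with (2) then shows that $n^{-1}\sum_i|G_{ii}-m_{\tau_i}|^2=o(1)$.

For any test set, (7) gives
$$\frac1n\sum_{l\notin T}|R_{ll}-G_{ll}|\le\frac Cn\sum_{j\in T}\sum_l|G_{lj}|^2\le\frac{C\ell}{n\eta}=o(1).$$
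The diagonal entries are bounded, so
$$\frac1n\sum_{l\notin T}|R_{ll}-m_{\tau_l}|^2\le\kappa_n^2\tag{16}$$
for a deterministic sequence $\kappa_n\to0$.

**Step 5: all vertices.** For $j\in T$, apply Lemma 1 to the entries $A_{jl}$ with $l\notin T$. Use the coefficients $(R_{ll}-m_{\tau_l})/\Delta$ and a new parameter $\delta'$. By (16), the degree bound and $\ell\le\Delta$,
$$\Big|\frac1\Delta\sum_{l\sim j,\ l\notin T}(R_{ll}-m_{\tau_l})\Big|\le C\delta'+C(1+C_{\delta'})\kappa_n.$$
This is $o(1)$ if $\delta'\to0$ slowly enough. The total failure probability is $O(n^{-9})$.

Let $y_j^T$ be the degree profile of $j$, counting only neighbors outside $T$. By (6) and (12),
$$(G_{TT})^{-1}=H_{TT}-\operatorname{diag}\Big(z+\sum_ky^T_{jk}m_k\Big)_{j\in T}+o(1).\tag{17}$$
For $T=\{i\}$, this and Lemma 2c give $G_{ii}=g(y_i,z)+o(1)$. Together with $\gamma=m+o(1)$, we obtain (4) at $z$ with error $o(1)$.

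**Step 6: continuity.** We have $\|H_{TT}\|\le c_1/2$. So by Lemma 2c and the degree bound, the singular values of (17) lie between $c_1/3$ and a constant that does not depend on $\Gamma$, once $n$ is large. Choose $\Gamma$ large. Then $\mathcal A(z)$ implies the same statement with $c_0/2$ and $\Gamma$ in place of $c_0$ and $2\Gamma$.

Between neighboring grid points, $G$ changes by $O(1/n)$ in norm and $m$ changes by $o(1)$. Hence the improved statement at one point implies $\mathcal A$ at the next point below it.

It remains to check $\mathcal A$ at $\eta=\eta_0$. There $\|G\|\le1$ and $\|\gamma-m\|_\infty\le2/\eta_0\le c_0/2$. Also (10), which uses only $\mathcal G$, gives $\|R\bar\Xi\|\le C\sqrt{\ell/n}$. Thus $\|\Xi^\top R\Xi\|\le C_0^2+o(1)$, and (6) bounds $(G_{TT})^{-1}$ by a constant independent of $\Gamma$.

Therefore $\mathcal A(z)$ holds on the whole grid. Finally, (4) extends to all $z$ by uniform continuity. ∎

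### 7.3 Proof of Theorem 2

Apply Theorem 1 on a compact neighborhood $\mathcal E'\subset\mathcal B$ of $\mathcal E$, with a small tolerance $\epsilon$. Let $\eta=C\ell/n$ be the resulting scale, and put $\mu_i=\sum_su_s(i)^2\delta_{\lambda_s}$. For $E\in\mathcal E'$ and $t\ge\eta$,
$$\mu_i([E-t,E+t])\le2t\operatorname{Im}G_{ii}(E+\mathrm it)\le Ct.$$

Let $U\subset\mathcal E'$ be an interval with $|U|\ge2\eta$, and let $P_\eta$ be the Poisson kernel. At distance $t$ from the nearest endpoint of $U$,
$$|1_U*P_\eta-1_U|\le\frac{C\eta|U|}{(\eta+t)(|U|+t)}.$$
Integrating against $\mu_i$ gives
$$\mu_i(U)=\frac1\pi\int_U\operatorname{Im}G_{ii}(E+\mathrm i\eta)\,dE+O\big(\eta\log(|U|/\eta)\big).$$

The profiles are bounded with high probability, and $g$ is uniformly continuous on the relevant compact set. Hence, if $|U|/\eta$ is large enough and $|U|$ is small enough, then for $E$ in the closure of $U$,
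$$\Big|\frac{\mu_i(U)}{|U|}-\frac{\operatorname{Im}g(y_i,E)}\pi\Big|\le\epsilon,\qquad\Big|\frac{\#\{s:\lambda_s\in U\}}{n|U|}-\rho(E)\Big|\le\epsilon.\tag{18}$$
The second bound follows in the same way from the trace estimate. Both hold whether or not $U$ contains its endpoints.

Consider a window with position $E$ and length $L$, and put $h=L/(n\rho(E))$. By the second bound, its eigenvalues lie in $[E-(1+C\epsilon)h,E]$, and they include all eigenvalues in $[E-(1-C\epsilon)h,E)$. The first bound gives $\hat\sigma_i^2(W)=\sigma^2(y_i,E)+O(\epsilon)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 7.4 Proof of Theorem 3

Condition on labels whose proportions tend to $\boldsymbol\pi$. For $\tau_i=k$,
$$\frac1\ell\log\mathbb E\exp\Big(\ell\sum_l\theta_ly_{il}\Big)\longrightarrow\sum_lS_{kl}(\mathrm e^{\theta_l}-1).$$
By the Gärtner–Ellis theorem, $y_i$ satisfies a large deviation principle with speed $\ell$ and rate $I_k$. Markov's inequality then gives, for each fixed $t$ and with high probability,
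$$\#\{i:\ I_{\tau_i}(y_i)\ge t\}\le n^{1-t+o(1)}.\tag{19}$$

By (18), the position of $W(E)$ converges to $E$. For $t<J(\mathcal E)$, the compact sets $\Omega_k(t)$ are at positive distance from each other. By Theorem 2, every vertex with $I_{\tau_i}(y_i)\le t$ is labeled correctly once $C$ is large. Together with (19), this proves part a.

For part b, Theorem 2 reduces the claim to Hausdorff convergence of $\{y_i:\tau_i=k\}$ to $\{I_k\le1\}$. One direction follows from (19) with $t\downarrow1$.

For the other, fix $y$ with $I_k(y)<1$. Such points are dense in $\{I_k\le1\}$ by convexity. Take a set $U$ of $\lfloor n/\ell^2\rfloor$ vertices of block $k$. Their profiles, counting only neighbors outside $U$, are independent and satisfy the same large deviation principle. Each lies in a given neighborhood of $y$ with probability at least $n^{-I_k(y)-o(1)}$. So with high probability one of them does. The first such vertex has no neighbor in $U$ with probability $1-O(1/\ell)$. A finite cover of $\{I_k\le1\}$ finishes the proof. ∎

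### 7.5 Proof of Theorem 4

Let the model be resolvable and let $0\le t<J$. The pairs $(y,y')$ with $I_k(y)\le t$ and $I_l(y')\le t$ for some $k\ne l$ form a compact set. By (1), all of them have $y\ne y'$. The open sets $\{\sigma^2(y,E)\ne\sigma^2(y',E)\}$, for $E\in\mathcal B_+$, therefore cover it. A finite subcover gives a set $\mathcal E$ with $J(\mathcal E)>t$. This proves the first assertion.

For resolvability, suppose that $\sigma^2(y,\cdot)=\sigma^2(y',\cdot)$ on $\mathcal B_+$. By symmetry they agree on $\mathcal B$. Put $f_y=z+\sum_ly_lm_l$. Then $g(y,\cdot)=-1/f_y$ is the Stieltjes transform of a compactly supported probability measure.

The function $f_y$ has finitely many real zeros. This is clear for $y=0$. Otherwise the zeros lie in $\{\rho=0\}$, a finite union of points and intervals, and $f_y$ is strictly increasing on each interval. Away from these zeros, the measure has the continuous density $\operatorname{Im}g(y,\cdot)/\pi$.

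The measures for $y$ and $y'$ therefore differ only by finitely many atoms. Hence $h=g(y,\cdot)-g(y',\cdot)$ is rational. It is $O(z^{-2})$ because both measures have mass one. We obtain
$$\sum_l(y_l-y'_l)m_l=h(z)\Big(z+\sum_ly_lm_l\Big)\Big(z+\sum_ly'_lm_l\Big).\tag{20}$$
After clearing the denominator of $h$, this is a polynomial relation between $z$ and $m$. We evaluate it on other solutions of (2).

Suppose $Q_{jk}\ne Q_{kk}$ for all $j\ne k$. In (2), substitute $m_k=za_k$, $m_j=a_j/z$ for $j\ne k$, and $s=z^{-2}$. The equations become
$$a_j\Big(1+S_{jk}a_k+s\sum_{l\ne k}S_{jl}a_l\Big)=\begin{cases}-s,&j=k,\\-1,&j\ne k.\end{cases}$$
At $s=0$ there is a unique solution with $a_k=-1/S_{kk}$. The Jacobian there is triangular, with diagonal entries $-1$ and $1-Q_{jk}/Q_{kk}$.

The implicit function theorem gives a solution $m^{[k]}$ of (2) for large $|z|$, with
$$m_k^{[k]}=-z/S_{kk}+O(1/z),\qquad m_j^{[k]}=O(1/z)\quad(j\ne k).$$
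Its Laurent coefficients are rational in $Q$, with poles only where $Q_{kk}=0$ or some $Q_{jk}=Q_{kk}$.

If $m^{[k]}$ satisfies (20), the right side is bounded as $z\to\infty$, which forces $y_k=y'_k$. For parts a and b, it thus suffices to show that every polynomial relation satisfied by $m$ is satisfied by each $m^{[k]}$.

**Part a.** Let $Q_{kl}=\nu_k\nu_l$ with distinct $\nu_k>0$. Substitution shows that
$$m_j=-\frac1{z(1-\nu_jw)},\qquad z^2=\frac1w\sum_l\frac{\pi_l\nu_l}{1-\nu_lw}$$
solves (2) for complex $w$. Near $w=0$ this is the solution $m$. Near $w=1/\nu_k$ it is $m^{[k]}$.

The determinant of $1-\operatorname{diag}(m^2)S$ is rational in $w$ and equals one at $w=0$. Join a point near $0$ to a point near $1/\nu_k$ by a path that avoids its zeros, and also the zeros and poles of $z^2$. Along this path, $m$ continues analytically to $m^{[k]}$ through nondegenerate solutions of (2). Continuation preserves polynomial relations.

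**Part b.** Let $\nu^0$ have distinct positive entries in its first column and zeros elsewhere. By the implicit function theorem along the compact path of part a, $m$ continues to $m^{[k]}$ for all $\nu$ near $\nu^0$.

Fix a degree $N$. A polynomial $P(z,m)$ of degree at most $N$ vanishes on the Laurent series (5) exactly when its coefficients solve a certain infinite linear system. The entries of this system are polynomials in $\nu$.

Choose a minor of maximal size that is not identically zero. By Cramer's rule, there are solutions $P_1,\dots,P_q$ that depend polynomially on $\nu$ and are valid for all $\nu$. They span the solution space wherever the minor is nonzero.

Near $\nu^0$, each $P_j$ vanishes on $m^{[k]}$. The Laurent coefficients of $P_j(z,m^{[k]}(z))$ are rational in $\nu$, so they vanish identically. Hence, outside a proper algebraic set of $\nu$, every relation of degree at most $N$ passes from $m$ to all the $m^{[k]}$. The union of these exceptional sets over $N$ has Lebesgue measure zero.

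**Part c.** Every complex solution $(z,x)$ of (2) satisfies $\|x\|\le C(1+|z|)$. Otherwise some limit $b$ of $x/\|x\|$ would satisfy $b_k(Sb)_k=0$ for all $k$. The principal minor of $Q$ on the support of $b$ would then vanish.

Being a nondegenerate solution of a polynomial system, $m$ is algebraic. All its branches satisfy (2) and (20). So all branches of $\sum_l(y_l-y'_l)m_l$ are bounded: for bounded $z$ by the estimate just proved, and for large $z$ by that estimate and (20).

A bounded algebraic function is constant. The constant is zero, because $m\to0$ at infinity. Linear independence gives $y=y'$. ∎

### 7.6 Proof of Theorem 5

All limits are in probability. Resolvability implies that $m_1,\dots,m_K$ are linearly independent over $\mathbb R$, since a linear relation would give two profiles with the same $g$. By (2), the rows $S_k$ are then distinct.

Compact subsets of $\mathcal B$ carry $\rho$-mass arbitrarily close to one. So by (18), the empirical distribution of the eigenvalues converges to $\rho$. Hence the empirical distribution of $E_1,\dots,E_r$ converges to the density $2\rho$ on $\mathcal B_+$. In particular, all but an arbitrarily small fraction of the $E_a$ lie in a compact subset of $\mathcal B_+$.

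Put $\Sigma(y)=(\sigma^2(y,E_a))_a$. Theorem 2 gives
$$\max_i\operatorname{dist}(v_i,\Sigma(y_i))\to0.\tag{21}$$
Uniformly for bounded $y,y'$, we also have
$$\operatorname{dist}(\Sigma(y),\Sigma(y'))\to\Psi(y,y')=\int_{\mathcal B_+}\min\{1,|\sigma^2(y,E)-\sigma^2(y',E)|\}\,2\rho(E)\,dE.\tag{22}$$
The function $\Psi$ is continuous, and it is positive for $y\ne y'$.

All but $o(n)$ vertices have $y_i=S_{\tau_i}+o(1)$. The minimum in line 2 of the algorithm is therefore $o(n)$. The points $\Sigma(S_k)$ remain separated by (22). So, after a permutation, $\operatorname{dist}(v_{i_k},\Sigma(S_k))\to0$ and $\hat\pi_k\to\pi_k$.

Since $\sigma^2(S_k,E)\le1/\pi_k$, the truncation in line 3 does not change the limit. Uniformly on the segment $[\mathrm i,2\mathrm i]$,
$$\hat m_k(z)\to\int_{\mathcal B_+}\frac{2z}{E^2-z^2}\,\sigma^2(S_k,E)\rho(E)\,dE=m_k(z).$$
By linear independence, the limiting Gram matrix in line 4 is nonsingular. Equation (2) then gives $\hat S\to S$, and so $\hat Q\to Q$.

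By Lemma 2a and the implicit function theorem, (2) with the estimated parameters has a solution close to $m$. This holds uniformly for $E$ in a compact subset of $\mathcal B$ and $0\le\eta\le1$. That solution has positive imaginary parts, so by uniqueness it is the one used in line 5. Thus, uniformly for bounded $y$,
$$\operatorname{dist}\big((\tilde\sigma^2(y,E_a))_a,\Sigma(y)\big)\to0,\qquad\tilde I_k(y)\to I_k(y).$$

With high probability the feasible set in line 6 is uniformly bounded, and by (19) it contains every $y_i$. The minimizing property of $\hat y_i$, together with (21) and (22), gives $\max_i\Psi(\hat y_i,y_i)\to0$. By compactness, $\max_i\|\hat y_i-y_i\|\to0$.

Finally, suppose $\hat\tau_i=l\ne\tau_i$. Then $I_l(y_i)\le I_{\tau_i}(y_i)+o(1)$, uniformly in $i$. By (1), $I_{\tau_i}(y_i)\ge J-o(1)$. The remaining assertions follow from (19). ∎
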